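\documentclass[preprint,12pt]{elsarticle}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{\indent\sc Theorem}
\newtheorem{proposition}{\indent\sc Proposition}
\newtheorem{lemma}{\indent\sc Lemma}
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\HH}{\mathcal{H}}
\newcommand{\norm}[1]{\lVert#1\rVert}

\begin{document}

\title{The cost of full separation of variables for flows in analytic lognormal media}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
In this paper, we ask how many fully separated terms are needed to represent single-phase flow in a lognormal medium. The domain is bounded, of dimension $d=2$ or $3$, and the source is any nonzero $L^2$ function. The log permeability is a stationary Gaussian field whose spectral measure has an exponential moment and is bounded below on a ball; the squared exponential covariance is an example. We keep $N\le\infty$ Karhunen--Lo\`eve terms. We show that the logarithm of the number of terms needed for accuracy $\varepsilon$ is
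\[
\min\{N,\ (\log 1/\varepsilon)^{d/(d+1)}\},
\]
up to powers of $\log\log(1/\varepsilon)$, once this minimum is large. The lower bound holds for the pressure at a single point, in every system of independent Gaussian linear coordinates, and also for tensor train and hierarchical ranks. The same count governs Hellinger approximation of the Bayesian posterior through a fully separated forward model. In contrast, for an analytic source and on interior balls, $O((\log1/\varepsilon)^{3d/2})$ terms suffice to separate space from randomness. Full separation is therefore exponentially more expensive. The proof uses a pole of the pressure at a complex permeability.
\end{abstract}
\maketitle

\section{Introduction}

Bayesian inversion of a flow model needs the solution for very many values of the permeability, so the forward map is often replaced by a cheap surrogate. We consider
\begin{equation}\label{model}
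-\nabla\cdot(e^{g}\nabla u)=f\ \text{ in } D,\qquad u|_{\partial D}=0,
\end{equation}
where $g$ is a Gaussian field described by independent standard normal variables $\theta=(\theta_1,\theta_2,\dots)$. The Proper Generalized Decomposition (PGD) approximates $u$ by a sum of products. In its two-factor form, the sum is $\sum_i a_i(\theta)v_i(x)$. The factors $a_i$ are still high dimensional. For this reason Yang, Guha, Efendiev and Mallick \cite{YGEM} use the fully separated form
\begin{equation}\label{sep}
\tilde u(x,\theta)=\sum_{i=1}^{r}\Big(\prod_{j=1}^{n}a_{i,j}(\theta_j)\Big)v_i(x).
\end{equation}
It reduces the forward iteration and the variational Bayesian updates to low dimensional integrals. Their experiments use a squared exponential covariance and need few terms. Their convergence theorem concerns the two-factor form and gives no rate. {\it The aim of this paper} is to determine how large $r$ must be in \eqref{sep}, and so what full separation costs.

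Convergence of greedy separated expansions is proved in \cite{LLM,ABCCM}. Canonical, tensor train and hierarchical formats for parametric equations are developed in \cite{KS,KT,DS,EMPS} and surveyed in \cite{Bach}. Rank estimates for these formats are usually inherited from polynomial expansions. For lognormal coefficients, such expansions are analysed in \cite{BCDM,DNSZ}, and a change of Gaussian coordinates can improve the provable rates \cite{BCM}. Two-factor approximations converge much faster than polynomial ones in some problems \cite{BC} and no faster in others \cite{BCD}. Worst-case rates for tree formats over smoothness classes are studied in \cite{SU}. These results leave open whether the solution of \eqref{model} has hidden structure that makes \eqref{sep} converge exponentially, perhaps in well chosen coordinates. We know of no earlier lower bound that excludes this.

For $d\in\{2,3\}$, $f\ne0$ and the analytic covariances of Section~\ref{sec:prior}, our contributions are:
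1) a lower bound for $r$ that holds in all independent Gaussian linear coordinates and for all binary tree tensor formats;
2) an upper bound, obtained by standard Hermite estimates, which shows that the exponent $d/(d+1)$ in the lower bound is sharp;
3) an exponential gap between two-factor and full separation, for analytic $f$ on interior balls;
and 4) the same bounds for approximating the posterior distribution.

\section{Outline of the paper}

Throughout, $D\subset\R^d$ is a bounded connected open set, $d\in\{2,3\}$, and $f\in L^2(D)$ is real and nonzero. We write $u_g$ for the solution of \eqref{model}. It belongs to the Hilbert space
\[
V=\{v\in H^1_0(D):\Delta v\in L^2(D)\},\qquad \norm v_V=\norm{\Delta v}_{L^2}.
\]
By interior regularity, point values are continuous on $V$. An \emph{observation} $\ell$ is either a point value $\ell(u)=u(x_0)$ with $x_0\in D$, or a nonzero bounded linear functional on $L^2(D)$.

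The lower bound covers formats more general than \eqref{sep}. A \emph{dimension tree} has root $\{1,\dots,n\}$ and singleton leaves, and every other node is the disjoint union of its two children. A measurable function $\tilde F(\theta_1,\dots,\theta_n)$ has \emph{tree rank at most $r$} if there is a dimension tree such that, for every node $I$ that is not a leaf,
\begin{equation}\label{cut}
\tilde F=\sum_{i=1}^r F_i\big((\theta_j)_{j\in I}\big)\,F_i'\big((\theta_j)_{j\notin I}\big).
\end{equation}
The number $n$ and the measurable factors are arbitrary. This includes tensor trains in any ordering and hierarchical tensors. If $\tilde u$ has the form \eqref{sep}, then $\ell(\tilde u)$ has tree rank at most $r$.

Section~\ref{sec:prior} specifies the prior and the inverse problem. Section~\ref{sec:conv} states the results, and Section~\ref{sec:disc} discusses them. The proofs are in the appendices. The positive constants $c,C$ may change from line to line. They depend on the fixed data of the problem, but never on the accuracy, the number of parameters, the coordinates or the tree.

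\section{Priors and the inverse problem formulation}\label{sec:prior}

\subsection{Permeability parametrization}

Let $g$ be a centered stationary Gaussian field on $\R^d$ with covariance $\int e^{i\zeta\cdot(x-x')}S(d\zeta)$. We assume that, for some $c_0>0$ and some ball $B_0\subset\R^d$,
\begin{equation}\label{spec}
\int e^{c_0|\zeta|}S(d\zeta)<\infty,\qquad S(d\zeta)\ge c_0\,d\zeta\ \text{ on }B_0 .
\end{equation}
The squared exponential and rational quadratic covariances satisfy \eqref{spec} for every variance and correlation length.

Let $\HH$ be the real reproducing kernel Hilbert space of $g$. By \eqref{spec}, every $h\in\HH$ is holomorphic on the strip $|\mathrm{Im}\,x|<c_0/2$ and is bounded there by $C\norm h_\HH$. In particular, $h$ is determined by its restriction to $D$. The Karhunen--Lo\`eve expansion on $D$ is $g=\sum_j y_j\psi_j$. The $y_j$ are independent standard normal, and the $\psi_j$ form an orthonormal basis of $\HH$. They are also orthogonal in $L^2(D)$, with nonincreasing norms. For $N\in\{1,2,\dots,\infty\}$ we put
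\[
g_N=P_Ng=\sum_{j\le N}y_j\psi_j,\qquad u_N=u_{g_N}.
\]

A \emph{coordinate system} is any orthonormal basis $(e_i)$ of $\HH$, together with the independent standard normal variables $\theta_i=\sum_j\langle e_i,\psi_j\rangle_\HH\, y_j$. The choice in \cite{YGEM} is $\theta_i=y_i$. There, $N$ and $r$ are called $N_2$ and $N_1$.

\subsection{Posterior distribution}

Fix data $Y_1,\dots,Y_{n_0}\in\R$ at distinct points $x_1,\dots,x_{n_0}\in D$, with $n_0\ge1$, and a noise level $\sigma>0$. The posterior is
\[
d\Pi_N\propto e^{-\Phi(g_N)}d\PP,\qquad
\Phi(g)=\frac1{2\sigma^2}\sum_{i=1}^{n_0}\big(Y_i-u_g(x_i)\big)^2,
\]
where $\PP$ is the prior. Replacing $u_N$ by a surrogate $\tilde u$ gives $\tilde\Phi$ and $\tilde\Pi$. The Hellinger distance $d_H$ is the $L^2(\PP)$ distance between the square roots of the densities.

\section{Convergence analysis}\label{sec:conv}

For $0<\varepsilon<e^{-2}$ we write
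\[
L=\log(1/\varepsilon),\qquad s=\min\{N,\ L^{d/(d+1)}\}.
\]
The assumptions of the two preceding sections are in force. Each theorem holds for every $N\le\infty$ and every coordinate system, with the same constants $c,C,s_0$.

\subsection{The forward problem}

\begin{theorem}\label{main}
(a) There is a function $\tilde u$ of the form \eqref{sep} with $\E\norm{u_N-\tilde u}_V^2\le\varepsilon^2$ and
\begin{equation}\label{upper}
\log r\le C\min\{N\log L,\ L^{d/(d+1)}\}.
\end{equation}
(b) Let $\ell$ be an observation and let $s\ge s_0$. If $\tilde F$ has tree rank at most $r$ and $\PP(|\ell(u_N)-\tilde F|>\varepsilon)\le\varepsilon$, then
\begin{equation}\label{lower}
\log r\ge c\,\frac{s}{(\log s)^{3d}} .
\end{equation}
The same conclusion holds if $\E|\ell(u_N)-\tilde F|^2\le\varepsilon^2$.
\end{theorem}
\begin{proof}
See \ref{app:upper} for (a) and \ref{app:lower} for (b).
\end{proof}

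For $N=\infty$, the best error with $r$ fully separated terms is therefore
\[
\exp\big(-(\log r)^{1+1/d+o(1)}\big).
\]
This is smaller than every power of $1/r$, but larger than $e^{-r^\beta}$ for every $\beta>0$. For large finite $N$, accuracy $\exp(-N^{1+1/d})$ requires at least $\exp(cN/(\log N)^{3d})$ terms. The two-factor form behaves differently.

\begin{theorem}\label{gap}
Suppose also that $f$ is real analytic in $D$, and let $D'$ be a ball with closure in $D$. There is a two-factor sum $\tilde u=\sum_i a_i(\theta)v_i(x)$ with at most $CL^{3d/2}$ terms and $\E\norm{u_N-\tilde u}^2_{L^2(D')}\le\varepsilon^2$. If $s\ge s_0$, every sum \eqref{sep} with this accuracy satisfies \eqref{lower}.
\end{theorem}
\begin{proof}
The first claim is proved in \ref{app:upper}. The second is Theorem~\ref{main}(b) with $\ell(u)=|D'|^{-1/2}\int_{D'}u$.
\end{proof}

\subsection{The Bayesian method}

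An accurate posterior need not come from an accurate forward model, since only the misfit enters the likelihood. This freedom does not reduce the number of terms.

\begin{theorem}\label{post}
There is a surrogate \eqref{sep} that satisfies \eqref{upper} and $d_H(\Pi_N,\tilde\Pi)\le\varepsilon$. If $s\ge s_0$, every surrogate \eqref{sep} with $d_H(\Pi_N,\tilde\Pi)\le\varepsilon$ satisfies \eqref{lower}.
\end{theorem}
\begin{proof}
See \ref{app:upper} and \ref{app:lower}.
\end{proof}

\subsection{Idea of the lower bound}

For a unit vector $\xi$ and $g=t\,\xi\cdot x$, the operator in \eqref{model} is equivalent to $-\Delta+t^2/4$. The pressure thus has a pole at an imaginary $t$. Adding a field $h$ to $g$ moves the pole to a position $\tau(h)$.

Split the coordinates into two groups of comparable weight, and let $a,b$ be fields generated by the two groups. The main step shows that the mixed Hessian of $\tau$ in $(a,b)$ has about $m^d$ singular values above $\exp(-Cm\log^3m)$, at a suitable base point. We then find $e^{cm^d}$ pairs $(a_\omega,b_\omega)$ such that matched pairs move the pole further than mismatched ones.

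A contour integral in $t$ turns this into a diagonally dominant matrix of size $e^{cm^d}$. The integral can be recovered from polynomially many real values of $t$. A low rank surrogate would therefore give a low rank approximation of this matrix, which is impossible.

The use of powers to approach an identity matrix is familiar from combinatorics \cite{Alon}. The rank building step is a quantitative form of an argument for spaces of matrices of bounded rank \cite{Fl}. The local computations are modelled on the formulas for laminates \cite{Milton}.

\section{Discussion}\label{sec:disc}

In this paper, we determined the exponent of the number of fully separated terms for analytic lognormal media. Full separation needs only $\varepsilon^{-o(1)}$ terms, uniformly in the number of parameters. However, up to logarithmic factors in $\log r$, it does no better than a sparse Hermite expansion. This applies to every method of computing the factors, including PGD, and neither a rotation of the parameters nor a different tree changes it.

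The results are asymptotic and the constants are not explicit. They do not conflict with the small ranks observed at moderate accuracy in \cite{YGEM}. We have not closed the logarithmic gap between \eqref{upper} and \eqref{lower}, and we do not claim that the greedy iteration attains \eqref{upper}.

\appendix

\section{Estimates for the prior}\label{app:prior}

Fix a closed cube $Q\supset D$ and let $X=C^2(Q;\C)$. Real and complex balls are written $B(x,\rho)$ and $B_\C(x,\rho)$. The dot product on $\C^d$ is bilinear. We use two standard facts.

\smallskip
\noindent{\it Two-constants inequality} (see \cite{Klimek}). Let $\mathcal U\subset\C^n$ be open and connected, let $K\subset\mathcal U$ be compact, and let $B$ be a real ball with closure in $\mathcal U$. There are $C$ and $\vartheta\in(0,1)$ such that every bounded holomorphic function $P$ on $\mathcal U$ satisfies
\begin{equation}\label{TC}
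\sup_K|P|\le C\norm P_{L^2(B)}^\vartheta\big(\sup_{\mathcal U}|P|\big)^{1-\vartheta}.
\end{equation}
The usual statement has $\sup_B|P|$ in place of the $L^2$ norm. Cauchy's bound for $\nabla P$ gives \eqref{TC} with a smaller $\vartheta$.

\smallskip
\noindent{\it Analytic regularity} \cite{MN}. Let $\Delta v+\beta\cdot\nabla v=R$ in $B(x,\rho)$, where $\beta,R$ are holomorphic on $B_\C(x,\rho)$ and $|\beta|\le C_0$. Then $v$ extends holomorphically to some $B_\C(x,\rho')$, and is bounded there by $C(\norm v_{L^2(B(x,\rho))}+\sup|R|)$. Here $\rho'$ and $C$ depend only on $\rho$ and $C_0$.

\smallskip
The first lemma is also standard; compare \cite{vdV}.

\begin{lemma}\label{prior}
(a) If $h\in\HH$ and $P_Nh=0$, then $\norm h_X\le Ce^{-cN^{1/d}}\norm h_\HH$. The same bound holds for $\sup|h|$ on a fixed complex neighborhood of $Q$.

(b) For $0<\rho<1/2$, we have $\PP\big(\sum_j|y_j|\norm{\psi_j}_X\le\rho\big)\ge\exp(-C\log^{d+1}(1/\rho))$.

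(c) $\HH$ is dense in $C^2(Q;\R)$.
\end{lemma}
\begin{proof}
Polynomials of degree $m$ approximate the unit ball of $\HH$ uniformly on $Q$ within $Ce^{-cm}$. The min-max principle gives $\norm{\psi_{N+1}}_{L^2(D)}\le Ce^{-cN^{1/d}}$. This proves (a) in $L^2(D)$, and \eqref{TC} gives the stated norms.

The event in (b) contains the event that $|y_j|\le c'\rho e^{cj^{1/d}/2}$ for all $j$. Each of the first $C\log^d(1/\rho)$ conditions has probability at least $c''\rho$. The remaining conditions have joint probability bounded below.

A functional on $C^2(Q;\R)$ is a distribution with compact support. If it annihilates $\HH$, its entire Fourier transform vanishes on $B_0$. It is therefore zero, which proves (c).
\end{proof}

The next lemma says that the prior detects a function that is analytic and not too small near one point.

\begin{lemma}\label{dual}
Fix $B(\bar x,\rho)\subset D$. Let $G\in L^1(D;\C)$ with $\norm G_{L^1}\le1$. Suppose that $G$ extends from $B(\bar x,\rho)$ to a holomorphic function on $B_\C(\bar x,\rho)$ bounded by $1$, and that $\sup_{B_\C(\bar x,\rho/2)}|G|\ge e^{-n}$ with $n\ge2$. Then there is a unit vector $h\in\HH$ with $|\int_DGh|\ge n^{-Cn}$.
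\end{lemma}
\begin{proof}
By \eqref{TC}, $|G(x')|\ge e^{-Cn}$ at some real $x'\in B(\bar x,\rho/2)$. Consider the kernel
\[
k_A(x)=e^{-A|x|^2}\prod_{i=1}^d\frac{\sin Ax_i}{\pi x_i}.
\]
We claim that $\int_D k_A(x-x')G(x)\,dx=G(x')+O(e^{-cA})$. Outside a small fixed cube about $x'$, the kernel is $O(e^{-cA})$. On the cube, treat one variable at a time. Split the sine into two exponentials, and move their contours up and down by a quarter of the side length. The residue gives the value at $x'$, and the displaced contours contribute $O(e^{-cA})$.

The transform $\hat k_A$ is the indicator of $[-A,A]^d$ convolved with a Gaussian density of covariance $2AI$. Hence $0\le\hat k_A\le1$, and its integral outside $[-2A,2A]^d$ is $O(e^{-cA})$. Take $A$ to be a large multiple of $n$. We obtain a real $\zeta_1$ with $|\zeta_1|\le Cn$ and $|\hat G(\zeta_1)|\ge e^{-Cn}$.

Let $P$ be the Taylor polynomial of $\hat G$ of degree $J$ at the center $\zeta_0$ of $B_0$. For real $\zeta$ we have $|\hat G-P|(\zeta)\le(C|\zeta-\zeta_0|/J)^{J+1}$. The growth bound for polynomials gives $|P(\zeta_1)|\le(Cn)^J\norm P_{L^2(B_0)}$. For $J\ge n$ it follows that
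\[
e^{-Cn}\le(Cn)^J\norm{\hat G}_{L^2(B_0)}+(Cn/J)^J .
\]
With $J$ a large multiple of $n$, this yields $\norm{\hat G}_{L^2(B_0)}\ge n^{-Cn}$. Finally, $\sup_{\norm h_\HH=1}|\int Gh|\ge\frac12\norm{\hat G}_{L^2(S)}$, and \eqref{spec} applies.
\end{proof}

\section{Proof of the upper bounds}\label{app:upper}

\subsection*{Proof of Theorem \ref{main}(a)}

We use the holomorphy method of \cite{DNSZ}. Let $g\in X$ be real. By the Lax--Milgram lemma, $h\mapsto u_{g+h}\in V$ is holomorphic near the complex ball $\norm h_X\le1/2$ and is bounded on it by $Ce^{C\norm g_X}$. By Lemma~\ref{prior}(a), there are radii $\rho_j=ce^{cj^{1/d}}$ with $\sum_j\rho_j\norm{\psi_j}_X\le1/2$. Cauchy's estimates give
\[
\norm{\partial_y^\mu u_N}_{L^2(\PP;V)}\le C\mu!\,\rho^{-\mu}.
\]
Expand $u_N=\sum_\nu\hat u_\nu H_\nu(y)$ in orthonormal Hermite polynomials. For $\mu\le\nu$, Gaussian integration by parts gives
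\[
\norm{\hat u_\nu}_V\le C\mu!\,\rho^{-\mu}\sqrt{\frac{(\nu-\mu)!}{\nu!}}
\le C\prod_{j:\,\mu_j>0}\Big(\frac{2\mu_j}{\rho_j\sqrt{\nu_j}}\Big)^{\mu_j}.
\]
Take $\mu_j=\lceil\sqrt{\nu_j}\,\rceil$ if $\rho_j\ge8$. For the finitely many other $j$, take $\mu_j=\lfloor\rho_j\sqrt{\nu_j}/8\rfloor$. Then
\[
\norm{\hat u_\nu}_V\le Ce^{-c[\nu]},\qquad[\nu]=\sum_jj^{1/d}\sqrt{\nu_j}.
\]

Put $W(\nu)=\prod_j(1+\nu_j)$. For every $p>0$,
\[
\log\sum_\nu W(\nu)e^{-p[\nu]}
\le\int_0^\infty\log\Big(\sum_{k\ge0}(1+k)e^{-px^{1/d}\sqrt k}\Big)dx=Cp^{-d}.
\]
Hence the set $\mathcal I$ of indices supported in $\{1,\dots,N\}$ with $[\nu]\le CL$ gives error at most $\varepsilon/2$. With $p=L^{-1/(d+1)}$ we get $\sum_{\mathcal I}W(\nu)\le\exp(CL^{d/(d+1)})$. Since $\nu_j\le CL^2$ on $\mathcal I$, this sum is also at most $L^{CN}$.

It remains to change coordinates. We use difference quotients, as in \cite{BM}. The polynomial $H_\nu(y)$ is a multiple of $\partial_t^\nu e^{t\cdot y-|t|^2/2}$ at $t=0$. It is thus an $L^2$ limit of linear combinations of $W(\nu)$ exponentials $e^{t\cdot y}$. In any coordinate system, $t\cdot y=\sum_i\beta_i\theta_i$ with $\beta\in\ell^2$, and $e^{t\cdot y}$ is the $L^2$ limit of $\prod_{i\le n}e^{\beta_i\theta_i}$. So $\sum_{\mathcal I}W(\nu)$ fully separated terms give error at most $\varepsilon$. \qed

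\subsection*{Proof of the first claims of Theorems \ref{gap} and \ref{post}}

By Lemma~\ref{prior}(a), the supremum of $|g_N|+|\nabla g_N|$ on a fixed complex neighborhood of $Q$ exceeds $R$ with probability at most $Ce^{-cR^2}$. Take $R=C\sqrt L$. This event then contributes at most $\varepsilon^2/2$ to $\E\norm{u_N}_{L^2}^2$.

On its complement, rescale $\Delta u_N+\nabla g_N\cdot\nabla u_N=-e^{-g_N}f$ on balls of radius $1/R$. By analytic regularity, $u_N$ is holomorphic and bounded by $e^{CR}$ within complex distance $c/R$ of $D'$. Piecewise Taylor polynomials of degree $CL$, on a fixed grid of width $c'/R$, approximate it within $\varepsilon/2$ in $L^2(D')$. They lie in a space of dimension at most $CR^dL^d=CL^{3d/2}$. Orthogonal projection onto this space gives the two-factor sum.

The square root of the likelihood is a bounded Lipschitz function of the observed pressures. The normalizing constant of $\Pi_N$ is bounded below uniformly in $N$. Therefore $d_H(\Pi_N,\tilde\Pi)\le C\norm{u_N-\tilde u}_{L^2(\PP;V)}$, as in \cite{Stuart}, and Theorem~\ref{main}(a) applies. \qed

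\section{A pole at a complex permeability}\label{app:pole}

From now on, $\Psi(g)$ is either $\ell(u_g)$ or $\Phi(g)$. For complex $g\in X$, the Liouville substitution gives
\begin{equation}\label{liou}
u_g=e^{-g/2}(-\Delta+q_g)^{-1}(e^{-g/2}f),\qquad q_g=\tfrac12\Delta g+\tfrac14\nabla g\cdot\nabla g,
\end{equation}
whenever the inverse exists. This defines $\Psi$ holomorphically on an open subset of $X$.

\begin{proposition}\label{pole}
There are $\phi,h_*\in\HH$, a neighborhood $\mathcal N$ of $(\phi,h_*)$ in $X\times X$, a connected open set $\Omega\subset\C$ containing $0$, and a circle $\Gamma\subset\Omega$ with the following properties.

(a) For $(\phi',h)\in\mathcal N$, the function $t\mapsto\Psi(t\phi'+h)$ is holomorphic and uniformly bounded on $\Omega$. Inside $\Gamma$, its only singularity is a pole $\tau(\phi',h)$. The pole has order one for $\ell(u_g)$ and order two for $\Phi$. The function $\tau$ and the coefficients of the principal part are holomorphic and bounded on $\mathcal N$, and the leading coefficient is bounded away from zero.

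(b) Write $\tau(h)=\tau(\phi,h)$ and $g_h=\tau(h)\phi+h$. Near $h_*$ there is a holomorphic map $h\mapsto v_h\in H_0^1(D;\C)$ with $\nabla\cdot(e^{g_h}\nabla v_h)=0$. The field $w_h=e^{g_h/2}\nabla v_h$ satisfies $w_h\cdot w_h\not\equiv0$ and
\begin{equation}\label{dtau}
D\tau(h)[h']=\int_Dh'\,w_h\cdot w_h,\qquad h'\in X.
\end{equation}
\end{proposition}

\begin{proof}
\noindent\underline{\it Location of the pole.}
Let $\mu_1$ be the first Dirichlet eigenvalue of $-\Delta$. It is simple, with normalized eigenfunction $\chi>0$. For a unit vector $\xi$, put $\phi_0=\xi\cdot x$ and $t_0=2i\sqrt{\mu_1}$. Then $q_{t\phi_0}=t^2/4$. For small $\delta>0$, set
\[
\Omega=\{|t|<|t_0|+3\delta,\ |t\pm t_0|>\delta\},\qquad\Gamma=\{|t-t_0|=2\delta\}.
\]
The operator $-\Delta+t^2/4$ is invertible for $t\in\overline\Omega$. The same holds uniformly for $-\Delta+q_{t\phi'+h}$ when $(\phi',h)$ is near $(\phi_0,0)$.

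For $g$ near $t_0\phi_0$, analytic perturbation theory \cite{Kato} gives a simple eigenvalue $\Lambda(g)$ of $-\Delta+q_g$ near zero, and an eigenfunction $\chi_g$ with $\int\chi_g^2=1$. Both are holomorphic in $g$. The operator is symmetric for the bilinear pairing. With $v=e^{-g/2}\chi_g$, formula \eqref{liou} therefore reads
\begin{equation}\label{res}
u_g=\frac{\int_Dfv}{\Lambda(g)}\,v+\text{a holomorphic function of }g .
\end{equation}
Since $\Lambda(t\phi_0)=\mu_1+t^2/4$, Rouch\'e's theorem shows that $t\mapsto\Lambda(t\phi'+h)$ has exactly one zero $\tau(\phi',h)$ inside $\Gamma$. It is simple and depends holomorphically on $(\phi',h)$. Up to nonzero factors, the leading coefficient in (a) is
\[
\ell(v)\int fv\qquad\text{or}\qquad\Big(\sum_iv(x_i)^2\Big)\Big(\int fv\Big)^2 .
\]

\noindent\underline{\it Conditions at the unperturbed point.}
At $(\phi_0,0)$ we have $v=e^{-t_0\phi_0/2}\chi$, so $v(x_0)\ne0$. Also
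\[
\nabla v\cdot\nabla v=e^{-t_0\phi_0}\big(|\nabla\chi|^2-\mu_1\chi^2-t_0\chi\,\partial_\xi\chi\big)\not\equiv0,
\]
because the imaginary part of the bracket is not identically zero.

We choose $\xi$ so that $\sum_iv(x_i)^2=\sum_i\chi(x_i)^2e^{-t_0\xi\cdot x_i}\ne0$. To see that this is possible, take a plane on which the $x_i$ have distinct projections, and write $\xi=(\cos z,\sin z)$ in that plane. The sum is entire in $z$. Along a suitable line $\mathrm{Im}\,z\to\infty$, one of its terms dominates all the others. So it does not vanish for all real $z$.

These three properties persist near $(\phi_0,0)$. Using Lemma~\ref{prior}(c), fix $\phi\in\HH$ close to $\phi_0$.

\smallskip
\noindent\underline{\it Every nonzero source excites the pole.}
We claim that $\int fv$, evaluated at $g_h$, does not vanish for all small $h\in X$. Suppose that it does. Near $g_0=\tau(0)\phi$, the numerator in \eqref{res} then vanishes on the smooth hypersurface $\Lambda=0$. So $u_g$ extends holomorphically to a neighborhood of $g_0$, and still solves \eqref{model}.

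At $g_0$, write $\kappa=e^{g_0}$, and let $u'_a$ be the derivative of $u$ in the direction $a$. Differentiate the weak equation and test with $v$, which solves the homogeneous equation. One derivative gives $\int a\kappa\nabla u\cdot\nabla v=0$ for all $a$, so $\nabla u\cdot\nabla v=0$. Two derivatives then give
\begin{equation}\label{second}
\int_D\kappa\,(a\nabla u'_{\bar a}+\bar a\nabla u'_a)\cdot\nabla v=0 .
\end{equation}
Take $a=\eta e^{iA\xi\cdot x}$, with real $\eta\in C_c^\infty(D)$ and $A\to\infty$. Put $z=-(iA)^{-1}a\,\partial_\xi u$ and $U=\nabla u-\xi\,\partial_\xi u$. Since $u\in H^2_{\rm loc}$, we have $\nabla z+a\nabla u=aU+o(1)$ in $L^2$. Since $\xi\cdot U=0$,
\[
\nabla\cdot(\kappa aU)=e^{iA\xi\cdot x}\,\nabla\cdot(\kappa\eta U)\to0\quad\text{in }H^{-1}.
\]
The equation for $u'_a$ now gives $\nabla\cdot(\kappa\nabla(u'_a-z))\to0$ in $H^{-1}$. This operator is Fredholm, and its kernel is spanned by $v$. Hence
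\[
\nabla u'_a=-a\,\xi\,\partial_\xi u+\beta\nabla v+o(1)\ \text{ in }L^2,\qquad|\beta|\le C(1+\norm a_X)\le CA^2 .
\]
The same holds for $\bar a$. The terms containing $\beta$ in \eqref{second} tend to zero, because $\eta\kappa\nabla v\cdot\nabla v$ is smooth with compact support. In the limit, $\int\eta^2\kappa\,\partial_\xi u\,\partial_\xi v=0$ for all $\eta$.

The function $\partial_\xi v$ is analytic, and it is not identically zero by Poincar\'e's inequality. So $\partial_\xi u=0$, and then $u=0$ and $f=0$. This contradiction proves the claim. The same argument applies to $\ell(v)$ when $\ell$ is a nonzero $L^2$ functional.

The leading coefficient is therefore a holomorphic function of $h$ that is not identically zero. It cannot vanish at all small real $h$. By density, it is nonzero at some small $h_*\in\HH$. A small neighborhood $\mathcal N$ of $(\phi,h_*)$ gives (a).

\smallskip
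\noindent\underline{\it Derivative of the pole.}
Differentiate $\nabla\cdot(e^{g_h}\nabla v_h)=0$ and test with $v_h$. This gives
\[
\int_D\big(D\tau(h)[h']\,\phi+h'\big)\,w_h\cdot w_h=0\qquad\text{for all }h'\in X.
\]
Since $w_h\cdot w_h\not\equiv0$, we must have $\int\phi\,w_h\cdot w_h\ne0$. Near $h_*$, multiply $v_h$ by a holomorphic scalar so that this integral equals $-1$. This proves (b).
\end{proof}

\section{The mixed Hessian of the pole}\label{app:hess}

Write $g,v,w$ for $g_h,v_h,w_h$ at $h=h_*$. Let $a,b\in\HH$ be unit vectors such that, at $h_*$,
\begin{equation}\label{tangent}
D\tau[a]=D\tau[b]=D^2\tau[a,b]=0 .
\end{equation}
Subscripts $a,b,ab$ will denote derivatives with respect to $h$ in these directions. By \eqref{tangent}, $g_a=a$, $g_b=b$ and $g_{ab}=0$. With $\mathcal L=\Delta+\nabla g\cdot\nabla$, we have $\mathcal Lv=0$ and
\[
\mathcal Lv_a=-\nabla a\cdot\nabla v,\quad
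\mathcal Lv_b=-\nabla b\cdot\nabla v,\quad
\mathcal Lv_{ab}=-\nabla a\cdot\nabla v_b-\nabla b\cdot\nabla v_a .
\]
Choose $\bar x\in D$ with $(w\cdot w)(\bar x)\ne0$. By analytic regularity, there is $\rho_0\in(0,1/10)$, independent of $a$ and $b$, such that $B(\bar x,10\rho_0)\subset D$ and the following holds on $B_\C(\bar x,10\rho_0)$. The functions $g,a,b,w,w_a,w_b,w_{ab}$ and their gradients are holomorphic and bounded by $C$, and $|w\cdot w|\ge c$. The bound for $w_b$ uses only $D\tau[b]=0$.

Put $B=B(\bar x,\rho_0/2)$. We call a subspace $W\subset\HH$ \emph{$M$-visible} if
\[
\sup_B|a|\ge e^{-M/2}\norm a_\HH\qquad\text{for all }a\in W .
\]
The next proposition shows that any two large visible subspaces interact. No relation between them is assumed.

\begin{proposition}\label{interact}
Let $M$ be a large integer, and let $W_2$ be $M$-visible with $\dim W_2\ge4$. There is a unit vector $b\in W_2$ with the following property. For every $M$-visible $W_1$ with $\dim W_1\ge CM^{d-1}$, there are unit vectors $a\in W_1$ and $h\in\HH$ such that
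\[
|D^3\tau(h_*)[a,b,h]|\ge\exp(-CM\log^2M).
\]
\end{proposition}

\begin{proof}
The field $e^{g_h/2}w_h$ is divergence free and $e^{-g_h/2}w_h$ is a gradient. Thus, for every $h$ near $h_*$ and with the subscript omitted,
\begin{equation}\label{system}
\nabla\cdot w=-\tfrac12\nabla g\cdot w,\qquad
\partial_jw^k-\partial_kw^j=\tfrac12(w^k\partial_jg-w^j\partial_kg).
\end{equation}
Multiplying the second identity by $w^k$ and summing gives
\[
\tfrac12(w\cdot w)\,\partial_jg=\sum_kw^k(\partial_jw^k-\partial_kw^j)-w^j\,\nabla\cdot w .
\]
Differentiating this in a direction $b$ with $D\tau[b]=0$, we obtain on the complex ball
\begin{equation}\label{gradb}
|\nabla b|\le C(|w_b|+|\nabla w_b|).
\end{equation}

\noindent\underline{\it Choice of $b$ and of a point.}
Take a unit $b\in W_2$ with $b(\bar x)=0$ and $D\tau[b]=0$. These are three real conditions. Let $\mathfrak m(\rho)=\sup_{B_\C(\bar x,\rho)}|w_b|$. Visibility, \eqref{gradb} and Cauchy's estimate give $\mathfrak m(\rho_0)\ge ce^{-M/2}$. Also $\mathfrak m(2\rho_0)\le C$.

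Divide $[\rho_0,2\rho_0]$ into $M$ equal steps. Since $e^{1/2}<2$, one step satisfies $\mathfrak m(\rho+\rho_0/M)\le2\mathfrak m(\rho)$. Let $x_*$ be a point of the closed ball $\overline B_\C(\bar x,\rho)$ with $|w_b(x_*)|=\mathfrak m(\rho)$. For the moment, divide $b$ by $\mathfrak m(\rho)$. Then
\begin{equation}\label{local}
|w_b(x_*)|=1,\qquad|w_b|\le2,\quad|\nabla w_b|+|\nabla b|\le CM\quad\text{on }B_\C\big(x_*,\tfrac{\rho_0}{2M}\big).
\end{equation}

\noindent\underline{\it Choice of a direction.}
There is a real unit vector $\xi$ with
\begin{equation}\label{direction}
|w\cdot(I-2\xi\xi^T)w_b|(x_*)\ge c .
\end{equation}
Indeed, suppose that $w\cdot(I-2\xi\xi^T)p=0$ for some $p\in\C^d$ and all real unit $\xi$. Then $wp^T+pw^T=(w\cdot p)I$. Applying this to $w$ gives $(w\cdot w)p=0$, so $p=0$. Compactness now gives \eqref{direction}.

Rotate and translate so that $\xi$ is the first axis and $x_*=0$. The system \eqref{system} is unchanged, and it gives
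\[
\partial_1w=\sum_{k\ge2}A_k\partial_kw+\tfrac12\sum_{k\ge1}(\partial_kg)B_kw
\]
with constant matrices $A_k,B_k$, where $B_1=\mathrm{diag}(-1,1,\dots,1)$. Put
\[
\mathbf w=(w,w_b),\qquad\mathbf y=(w_a,w_{ab}),\qquad\mathbf z=(z,z')=\mathbf y-\tfrac12aB_1\mathbf w,
\]
where the matrices act on each of the two blocks. For $a$ satisfying \eqref{tangent}, differentiation of the system gives
\begin{equation}\label{zeq}
\partial_1\mathbf z=\sum_{k\ge2}\partial_k\big(A_k\mathbf y+\tfrac12aB_k\mathbf w\big)+\mathbf G\mathbf y-\tfrac12a\sum_{k\ge1}B_k\partial_k\mathbf w .
\end{equation}
The entries of the matrix $\mathbf G$ are fixed linear combinations of the first derivatives of $g$ and $b$.

\smallskip
\noindent\underline{\it Choice of $a$.}
For the fixed $b$, the function $\mathbf z$ is linear in $a$. Choose a unit $a\in W_1$ such that \eqref{tangent} holds and the Taylor coefficients of $\mathbf z|_{x_1=0}$ at the origin vanish up to degree $M$. These are $O(M^{d-1})$ real linear conditions.

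For a holomorphic germ $P=\sum_\alpha P_\alpha x^\alpha$, define
\[
\norm P_*=\sum_{|\alpha|\le M}|P_\alpha|\,M^{-6\alpha_1-2(\alpha_2+\dots+\alpha_d)} .
\]
This seminorm is submultiplicative. If $|P|\le A$ on the ball in \eqref{local}, then $\norm P_*\le CA$ and $\norm{P-P(0)}_*\le CA/M$.

Let $\mathcal J$ denote integration in $x_1$ from $0$. Its norm is at most $M^{-6}$. For $k\ge2$, the operator $\mathcal J\partial_k$ preserves total degree and has norm at most $M^{-3}$. By the choice of $a$, we have $\norm{\mathbf z}_*=\norm{\mathcal J\partial_1\mathbf z}_*$. So \eqref{zeq} and \eqref{local} give $\norm{\mathbf z}_*\le CM^{-3}(\norm{\mathbf z}_*+\norm a_*)$. For large $M$, this means
\[
\norm{\mathbf z}_*\le CM^{-3}\norm a_* .
\]
The mixed derivative of $w_h\cdot w_h$ is
\[
G:=2(w_a\cdot w_b+w\cdot w_{ab})=2a\,(w\cdot B_1w_b)+2(z\cdot w_b+w\cdot z').
\]
By \eqref{direction}, $w\cdot B_1w_b$ is a constant of modulus at least $c$, plus a function of seminorm $O(1/M)$. Therefore $\norm G_*\ge c\norm a_*$.

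The function $a$ is bounded on $B_\C(x_*,8\rho_0)$, and $B\subset B_\C(x_*,3\rho_0)$. Its Taylor remainder of degree $M$ is thus at most $C(3/8)^M$ on $B$. By visibility, its Taylor polynomial has modulus at least $e^{-M/2}/2$ somewhere on $B$. Hence $\norm a_*\ge M^{-6M}e^{-M/2}/2$.

We now undo the rescaling of $b$ and conclude that $\sup_{B_\C(\bar x,3\rho_0)}|G|\ge M^{-7M}$. The function $G$ is bounded by $C$ in $L^1(D)$ and on $B_\C(\bar x,10\rho_0)$. By \eqref{dtau}, $D^3\tau(h_*)[a,b,h]=\int_DhG$. Lemma~\ref{dual}, with $n=CM\log M$, supplies $h$.
\end{proof}

For a large integer $m$, let $K\asymp m^d$ be the dimension of the space of polynomials of degree at most $m$. Put
\[
M=\lceil C_*m\log m\rceil,\qquad\bar m=m(\log m)^3,
\]
where $C_*$ is fixed in the next lemma.

\begin{lemma}\label{balance}
Let $\tilde F$ have tree rank at most $r$. There is a set $I$ for which \eqref{cut} holds, and such that $\HH_1=\mathrm{span}\{e_j:j\in I\}$ and $\HH_2=\HH_1^\perp$ each contain an $M$-visible subspace of dimension at least $K/8$.
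\end{lemma}
\begin{proof}
For a real polynomial $P$ of degree at most $m$, let $h_P\in\HH$ represent the functional $a\mapsto\int_BPa$. The supremum of $|P|$ on a complex ball is at most $2^m$ times its supremum on the ball of half the radius. Lemma~\ref{dual}, applied to a multiple of $P1_B$, gives $\norm{h_P}_\HH\ge m^{-Cm}\norm P_{L^1(B)}$. The orthogonal projection $\pi$ onto the span of the $h_P$ therefore has rank $K$, and
\begin{equation}\label{vis}
\norm{\pi a}_\HH\le m^{Cm}\sup_B|a| .
\end{equation}

Give the index $j$ the weight $\norm{\pi e_j}^2\le1$. The total weight is $K$. If the root has weight above $K/2$, follow the heavier child until the weight is at most $K/2$. This gives a node $I$ of weight in $[K/4,K/2]$, which is not a leaf. Otherwise, take $I=\{1,\dots,n'\}$ with $n'\ge n$ and weight in $[K/4,K/2]$. Then \eqref{cut} holds with one term.

The compression of $\pi$ to either $\HH_i$ has rank at most $K$, norm at most $1$ and trace at least $K/4$. So it has at least $K/8$ eigenvalues that are at least $1/8$. By \eqref{vis}, their eigenvectors span an $M$-visible subspace if $C_*$ is large enough.
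\end{proof}

\begin{proposition}\label{hess}
Let $\HH_1,\HH_2$ be as in Lemma~\ref{balance}. There are an integer $k$ with $cm^d\le k\le K$, a point $h_1\in\HH$ with $\norm{h_1-h_*}_\HH\le1/m$, and vectors $a^l\in\HH_1$, $b^l\in\HH_2$ of norm at most one, such that
\[
D^2\tau(h_1)[a^l,b^{l'}]=0\quad(l\ne l'),\qquad
\big|D^2\tau(h_1)[a^l,b^l]-\beta\big|\le|\beta|/10
\]
for $1\le l,l'\le k$. Here $\beta\in\C$ and $e^{-C\bar m}\le|\beta|\le1$.
\end{proposition}
\begin{proof}
Write $\Theta=D^3\tau(h_*)$ and $k_0=\lfloor K/32\rfloor$. Let $W_1,W_2$ be the visible subspaces. Starting from $h^0=0$, we construct unit vectors $a_l\in W_1$, $b_l\in W_2$, and $h^l\in\HH$ with $\norm{h^l}\le l$, such that
\begin{equation}\label{det}
\big|\det\big(\Theta[a_i,b_j,h^l]\big)_{i,j\le l}\big|\ge e^{-C\bar ml}\qquad(l\le k_0).
\end{equation}

At step $l$, restrict $W_2$ by the conditions $\Theta[a_i,b,h^{l-1}]=0$ for $i<l$, and take $b_l$ from Proposition~\ref{interact}. Then restrict $W_1$ by the conditions $\Theta[a,b_j,h^{l-1}]=0$ for $j\le l$. Both restricted spaces have dimension at least $K/16$, which exceeds $CM^{d-1}$ for large $m$. Proposition~\ref{interact} gives $a_l$ and a unit $h$ with $|\Theta[a_l,b_l,h]|\ge e^{-C\bar m}$.

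Consider the polynomial $p(t)=\det(\Theta[a_i,b_j,h^{l-1}+th])_{i,j\le l}$, of degree at most $l$. At $t=0$, the last row and the last column vanish. So $p'(0)$ is the previous determinant times $\Theta[a_l,b_l,h]$. By Bernstein's inequality, $|p(t)|\ge|p'(0)|/l$ for some $t\in[-1,1]$. Put $h^l=h^{l-1}+th$. This proves \eqref{det}.

For $l=k_0$, the matrix in \eqref{det} has norm at most $Ck_0^2$. It therefore has at least $\lfloor k_0/2\rfloor$ singular values above $e^{-C\bar m}$. It is the derivative at $t=0$ of
\[
H(t)=\big(D^2\tau(h_*+th^{k_0})[a_i,b_j]\big)_{i,j\le k_0},
\]
and $H(t)-H(0)=tH'(0)+O(t^2k_0^3)$. Take $t=e^{-C'\bar m}$ with $C'$ large. Then $H(t)-H(0)$ has $\lfloor k_0/2\rfloor$ singular values above $e^{-C\bar m}$, with a new $C$. By Weyl's inequality, one of $H(0)$ and $H(t)$ has $\lfloor k_0/4\rfloor$ singular values above half of this bound. Call that matrix $H$, and call its base point $h_1$.

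For $l\le k_0/16$, choose real unit vectors $p_l,p'_l\in\R^{k_0}$ in turn, subject to $p_l^THp_j'=p_j^THp_l'=0$ for $j<l$. Each of the two vectors is confined to a real subspace of codimension at most $2(l-1)$. On the complexified subspaces, the norm of $H$ is at least its singular value of index $4l-3$. Real vectors attain at least half of this norm. So we can arrange that $|p_l^THp_l'|\ge e^{-C\bar m}$.

Form the corresponding combinations of the $a_i$ and of the $b_j$. Scale them so that their norms are at most one and all diagonal values have the same modulus $e^{-C\bar m}$. A fixed fraction of these values have arguments in one arc of length $1/10$. Keep those.
\end{proof}

\section{Proof of the lower bounds}\label{app:lower}

All the lower bounds follow from one statement.

\begin{proposition}\label{core}
Let $\Psi(g)$ be $\ell(u_g)$ or $\Phi(g)$. There are $c,C_1,s_0$ such that \eqref{lower} holds whenever $s\ge s_0$, the function $\tilde F$ has tree rank at most $r$, and the event
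\[
\mathcal B=\{\norm{g_N}_X\le C_1,\ |\Psi(g_N)-\tilde F|>\varepsilon\}
\]
has probability at most $\varepsilon$.
\end{proposition}

\subsection*{Proof of Theorem \ref{main}(b) and of the second claim of Theorem \ref{post}}

The first assertion of Theorem~\ref{main}(b) is immediate. The mean square version follows from Chebyshev's inequality with $\varepsilon^{2/3}$ in place of $\varepsilon$. This changes only $c$ and $s_0$.

Suppose that $d_H(\Pi_N,\tilde\Pi)\le\varepsilon$, and let $Z\le1$ and $\tilde Z$ be the normalizing constants. Outside an event of probability $\varepsilon$,
\[
\big|Z^{-1/2}e^{-\Phi(g_N)/2}-\tilde Z^{-1/2}e^{-\tilde\Phi/2}\big|\le\sqrt\varepsilon .
\]
The first term is at least $c$ when $\norm{g_N}_X\le C_1$. Taking logarithms gives $|\Phi(g_N)-\tilde F|\le C\sqrt\varepsilon$ there, where $\tilde F=\tilde\Phi+\log(\tilde Z/Z)$. Expanding the squares shows that $\tilde F$ is a sum of at most $(r+1)^2$ fully separated terms. Proposition~\ref{core} applies with $C\sqrt\varepsilon$ in place of $\varepsilon$. \qed

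\subsection*{Proof of Proposition \ref{core}}

Let $m$ be the largest integer with $C_2\bar m^d\le s$, where the constant $C_2\ge1$ is chosen last. Then
\begin{equation}\label{budget}
N\ge C_2\bar m^d,\qquad L\ge C_2\bar m^{d+1},\qquad m^d\ge c\,s/(\log s)^{3d}.
\end{equation}
Take the set $I$ from Lemma~\ref{balance}, and take $k,h_1,a^l,b^l,\beta$ from Proposition~\ref{hess}.

\smallskip
\noindent\underline{\it Exponentially many test fields.}
By Hoeffding's inequality and greedy selection, there is a set $\mathcal C\subset\{-1,1\}^k$ with $|\mathcal C|\ge\frac12e^{k/200}$ and $|\omega\cdot\omega'|\le k/10$ for distinct $\omega,\omega'\in\mathcal C$. Put
\[
\eta=|\beta|k^{-3},\qquad\lambda=\eta^2k|\beta|,\qquad
a_\omega=\eta\sum_l\omega_la^l,\qquad b_\omega=\eta\sum_l\omega_lb^l .
\]
Then $\lambda\ge e^{-C\bar m}$ and $(\eta k)^3=\lambda/k$. By Taylor's formula,
\begin{align*}
\tau(h_1+a_\omega+b_{\omega'})={}&\tau(h_1+a_\omega)+\tau(h_1+b_{\omega'})-\tau(h_1)\\
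&+D^2\tau(h_1)[a_\omega,b_{\omega'}]+O(\lambda/k).
\end{align*}
The Hessian term has modulus between $0.9\lambda$ and $1.1\lambda$ if $\omega=\omega'$, and at most $0.2\lambda$ otherwise.

Sort the points $(\tau(h_1+a_\omega),\tau(h_1+b_\omega))\in\C^2$ into boxes of side $\lambda/k$. There are at most $e^{C\bar m}$ boxes, and $\bar m=o(k)$ because $d\ge2$. Keep only the $\omega$ in the fullest box. We still have $|\mathcal C|\ge e^{ck}$.

Put $\rho=\lambda/k$. Since $\tau$ is Lipschitz near $(\phi,h_*)$, there is a number $\bar t$ with the following property for large $m$. Whenever $(\phi',h)$ is within $3\rho$ of $(\phi,h_1+a_\omega+b_{\omega'})$ in $X\times X$,
\begin{equation}\label{fool}
\begin{cases}
0.8\lambda\le|\tau(\phi',h)-\bar t|\le2\lambda,&\omega=\omega',\\
|\tau(\phi',h)-\bar t|\le0.4\lambda,&\omega\ne\omega'.
\end{cases}
\end{equation}

\noindent\underline{\it A contour integral.}
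Let $p\in\{1,2\}$ be the order of the pole. For $P$ holomorphic on $\Omega$, define
\[
\mathcal A(P)=\frac{(0.8\lambda)^{-2k}}{2\pi i\,(2k+1)^{p-1}}\oint_\Gamma P(t)\,(t-\bar t)^{2k+p-1}dt .
\]
For $P(t)=\Psi(t\phi'+h)$ with $(\phi',h)$ as in \eqref{fool}, the residue theorem gives
\[
\mathcal A(P)=\big(R+O(\lambda)\big)\Big(\frac{\tau(\phi',h)-\bar t}{0.8\lambda}\Big)^{2k},
\]
where $R$ is the leading coefficient in Proposition~\ref{pole}. Consequently,
\begin{equation}\label{dom}
|\mathcal A(P)|\ge c\ \text{ if }\omega=\omega',\qquad|\mathcal A(P)|\le C4^{-k}\ \text{ if }\omega\ne\omega' .
\end{equation}

\noindent\underline{\it Reduction to real permeabilities.}
Let $t_1,\dots,t_J$ be equally spaced points of a sufficiently short fixed interval $[0,\delta']\subset\Omega$. Lagrange interpolation gives
\[
\sup_{[0,\delta']}|P|\le2^J\max_j|P(t_j)|+2^{-J}\sup_\Omega|P| .
\]
Combine this with \eqref{TC} and the inequality $x^\vartheta\le2^{(1-\vartheta)J}x+2^{-\vartheta J}$. We get
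\[
\sup_\Gamma|P|\le C4^J\max_j|P(t_j)|+C2^{-\vartheta J}\sup_\Omega|P| .
\]
Also $|\mathcal A(P)|\le e^{Ck\bar m}\sup_\Gamma|P|$. Take $J=\lceil C'k\bar m\rceil$ with $C'$ large. By the Hahn--Banach theorem, there are weights $\gamma_j\in\C$ such that, for all bounded holomorphic $P$ on $\Omega$,
\begin{equation}\label{quad}
\Big|\mathcal A(P)-\sum_{j=1}^J\gamma_jP(t_j)\Big|\le4^{-k}\sup_\Omega|P|,\qquad
\sum_j|\gamma_j|\le e^{C\bar m^{d+1}} .
\end{equation}

\noindent\underline{\it A sample at which the surrogate is accurate.}
The shifts
\[
h_{j\omega\omega'}=t_j\phi+h_1+a_\omega+b_{\omega'}
\]
are real and bounded in $\HH$ independently of $m$. There are at most $J4^k$ of them. By the Cameron--Martin formula and the Cauchy--Schwarz inequality, $\PP(g+h_{j\omega\omega'}\in\mathcal B)\le C\sqrt\varepsilon$. On the other hand, Lemma~\ref{prior}(b) gives $\PP(\norm{g_N}_X\le\rho)\ge e^{-C\bar m^{d+1}}$.

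If $C_2$ is large, \eqref{budget} therefore gives a sample $g$ with $\norm{g_N}_X\le\rho$ such that none of the points $g+h_{j\omega\omega'}$ belongs to $\mathcal B$. Their projections by $P_N$ are bounded in $X$ by a constant, which we take as $C_1$. Hence
\begin{equation}\label{good}
\big|\Psi\big(P_N(g+h_{j\omega\omega'})\big)-\tilde F(g+h_{j\omega\omega'})\big|\le\varepsilon
\end{equation}
for all $j,\omega,\omega'$. Here a shift by $h\in\HH$ replaces $\theta_i$ by $\theta_i+\langle h,e_i\rangle_\HH$.

\smallskip
\noindent\underline{\it Combining the parts.}
Put $\phi'=P_N\phi$ and $h=P_N(g+h_1+a_\omega+b_{\omega'})$, so that $P_N(g+h_{j\omega\omega'})=t_j\phi'+h$. By Lemma~\ref{prior}(a) and \eqref{budget}, the pair $(\phi',h)$ is within $3\rho$ of $(\phi,h_1+a_\omega+b_{\omega'})$ if $C_2$ is large. So \eqref{dom} applies. Consider the matrix
\[
T_{\omega\omega'}=\sum_{j=1}^J\gamma_j\,\tilde F(g+t_j\phi+h_1+a_\omega+b_{\omega'}),\qquad\omega,\omega'\in\mathcal C .
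\]
For large $C_2$ we have $\varepsilon\sum_j|\gamma_j|\le4^{-k}$. By \eqref{dom}, \eqref{quad} and \eqref{good}, the diagonal entries of $T$ have modulus at least $c/2$, and the other entries are $O(4^{-k})$. Since $|\mathcal C|\le2^k$, the matrix is strictly diagonally dominant for large $m$. Its rank is thus $|\mathcal C|\ge e^{ck}$.

The vector $a_\omega$ changes only the coordinates in $I$, and $b_{\omega'}$ changes only those outside $I$. By \eqref{cut}, each of the $J$ summands of $T$ has rank at most $r$. Therefore $Jr\ge e^{ck}$. Since $J\le C\bar m^{d+1}$ and $k\ge cm^d$, we obtain $\log r\ge cm^d$ for large $m$. With \eqref{budget}, this is \eqref{lower}. \qed

\end{document}
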